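# A Short Proof of Strong Stationarity under the VC-MFCQ and Asymptotic Nondegeneracy for a Smoothing-Regularization Approach to Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu et al. (2014) studied the smoothing-regularization method of Achtziger et al. (2013) for mathematical programs with vanishing constraints. Their main theorem states that the limit of an asymptotically nondegenerate sequence of stationary points is strongly stationary whenever it satisfies the VC-MFCQ (see Definition 3). We give a short, self-contained proof based on a single passage to the limit in the Fritz John conditions. Under the same two assumptions, this argument also shows that the multipliers are bounded and that the regularized problems eventually satisfy the standard MFCQ along the sequence.

## 1. Introduction

A mathematical program with vanishing constraints (MPVC) has the form

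$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\qquad h(z)=0,\\
& H_i(z)\ge 0,\qquad G_i(z)H_i(z)\le 0,\qquad i=1,\dots,l,
\end{aligned}
\tag{1}
$$

with continuously differentiable data $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb R^l$.

This model goes back to Achtziger and Kanzow [1], who were motivated by topology design. Since it often violates the usual constraint qualifications, it is commonly approximated by more regular programs; several such schemes are compared in [2]. Achtziger, Hoheisel and Kanzow [3] introduced the scheme considered here. They proved that limits of its stationary points are strongly stationary under asymptotic nondegeneracy and a linear independence condition. Hu, Chen, Zhu and Zhang [4, Theorem 15] replaced the latter condition by the weaker VC-MFCQ.

The proof in [4], the only one of that theorem known to us, has four stages. It first establishes positive linear independence of a family of perturbed gradients, by an argument modeled on [5]. It then deduces the MFCQ for the regularized problems. Next it bounds the multipliers by means of three auxiliary sequences and several remainder terms. For strong stationarity itself, it refers to the proof of [3, Theorem 5.3].

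In this note, one lemma replaces all four stages. Each smoothed constraint is a sum of two copies of one increasing function, whose slope lies between 0 and 1. We let these slopes converge together with the normalized multipliers, including the multiplier of the objective. The limit equation already has the signs required for strong stationarity, so it only remains to see that the objective has not dropped out. The proof of the main theorem uses the chain rule and the Bolzano–Weierstrass theorem, and no result from [3–5].

The individual devices are not new. Normalizing multipliers is classical and appears in [2, 4]. The use of limits of the smoothed gradients comes from [3], and a related nondegeneracy condition for complementarity constraints is due to Fukushima and Pang [6]. Xu, Ye and Zhang [7] use positive linear independence of such limits as a qualification condition for general smoothing methods. The substitution (13) below is the usual conversion of KKT multipliers of (1) into MPVC multipliers; see [1] and the proof of [2, Theorem 3.1]. Our contribution is to combine these devices so that the intermediate stages become unnecessary.

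Section 2 contains the definitions and the method, Section 3 the proofs, and Section 4 some closing comments. Throughout, vector inequalities are componentwise and $\|\cdot\|$ is the Euclidean norm.

## 2. Preliminaries

We begin with a nonlinear program with continuously differentiable data:

$$
\min\ f(z)\quad\text{s.t.}\quad c(z)\le 0,\quad h(z)=0. \tag{2}
$$

**Definition 1.** A *Fritz John multiplier* at a feasible point $z$ of (2) is a nonzero vector $(\rho,\lambda,\mu)$ such that $\rho\ge0$, $\lambda\ge0$, $\lambda_ic_i(z)=0$ for all $i$, and

$$
\rho\nabla f(z)+\sum_i\lambda_i\nabla c_i(z)+\sum_j\mu_j\nabla h_j(z)=0. \tag{3}
$$

The point $z$ is *stationary* if it has such a multiplier with $\rho=1$. In that case $(\lambda,\mu)$ is a *Lagrange multiplier*.

**Definition 2.** The *Mangasarian–Fromovitz constraint qualification* (MFCQ) holds at a feasible point $z$ of (2) if the gradients $\nabla h_j(z)$ are linearly independent and some vector $d$, orthogonal to all of them, satisfies $\nabla c_i(z)^Td<0$ whenever $c_i(z)=0$.

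By Motzkin's theorem of the alternative [8], the MFCQ fails at $z$ exactly when there is a Fritz John multiplier at $z$ with $\rho=0$. This fact is needed only for Theorem 7 and Remark 9.

Now let $\bar z$ be feasible for (1), and put

$$
I_g=\{i: g_i(\bar z)=0\},\qquad I_+=\{i:H_i(\bar z)>0\},\qquad I_0=\{i:H_i(\bar z)=0\}.
$$

We write $I_+=I_{+0}\cup I_{+-}$ and $I_0=I_{0+}\cup I_{00}\cup I_{0-}$, where the second subscript records the sign of $G_i(\bar z)$.

**Definition 3** (see [1] and [4, Definition 5]). The *VC-MFCQ* holds at $\bar z$ if the gradients

$$
\nabla h_j(\bar z)\quad(j=1,\dots,p),\qquad \nabla H_i(\bar z)\quad(i\in I_{0+}\cup I_{00}) \tag{4}
$$

are linearly independent and some vector $d$, orthogonal to all of them, satisfies

$$
\nabla g_i(\bar z)^Td<0\ \ (i\in I_g),\qquad
\nabla G_i(\bar z)^Td<0\ \ (i\in I_{+0}),\qquad
\nabla H_i(\bar z)^Td>0\ \ (i\in I_{0-}). \tag{5}
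$$

**Definition 4** (see [4, Definition 9]). The point $\bar z$ is *strongly stationary* if the equation

$$
\rho\nabla f(\bar z)+\sum_{i=1}^m\lambda_i\nabla g_i(\bar z)+\sum_{j=1}^p\mu_j\nabla h_j(\bar z)+\sum_{i=1}^l\bigl(u_i\nabla G_i(\bar z)-v_i\nabla H_i(\bar z)\bigr)=0 \tag{6}
$$

holds with $\rho=1$ for some $(\lambda,\mu,u,v)$ satisfying

$$
\begin{aligned}
&\lambda\ge0, && \lambda_i=0\quad(i\notin I_g),\\
&u\ge0, && u_i=0\quad(i\notin I_{+0}),\\
&v_i\ge0\quad(i\in I_{00}\cup I_{0-}), && v_i=0\quad(i\in I_+).
\end{aligned}
\tag{7}
$$

To describe the method of [3], let $\varepsilon>0$ and define

$$
\phi_\varepsilon(x)=\tfrac12\Bigl(x+\sqrt{x^2+\varepsilon^2}\Bigr),\qquad
r_{\varepsilon,i}(z)=\phi_\varepsilon\bigl(G_i(z)H_i(z)\bigr)+\phi_\varepsilon\bigl(-H_i(z)\bigr). \tag{8}
$$

These are the functions in [4, (16)]. The smoothing-regularization problem is

$$
\min\ f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad r_{\varepsilon,i}(z)\le\varepsilon\quad(i=1,\dots,l). \tag{9}
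$$

We denote the multiplier of its last $l$ constraints by $\gamma$. Since $\phi_\varepsilon(x)\ge\max\{x,0\}$, these constraints imply $G_i(z)H_i(z)\le\varepsilon$ and $H_i(z)\ge-\varepsilon$. Hence any limit of feasible points of (9), as $\varepsilon\to0$, is feasible for (1).

**Definition 5** (see [3] and [4, Definition 10]). Let $\varepsilon_k>0$ tend to zero, let $z_k$ be feasible for (9) with $\varepsilon=\varepsilon_k$, and let $z_k\to\bar z$. The sequence $\{z_k\}$ is *asymptotically nondegenerate* if there is no $i\in I_{+0}\cup I_0$ for which $0$ is an accumulation point of $\{\nabla r_{\varepsilon_k,i}(z_k)\}$.

This property passes to subsequences.

## 3. A Short Proof of the Convergence Properties

We shall use two facts about $\phi_\varepsilon$, both immediate from (8):

$$
\phi_\varepsilon(0)=\frac\varepsilon2,\qquad
\phi_\varepsilon'(x)=\frac12\left(1+\frac{x}{\sqrt{x^2+\varepsilon^2}}\right)\in(0,1). \tag{10}
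$$

The following lemma contains the whole argument.

**Lemma 6.** *Let $z_k\to\bar z$ be asymptotically nondegenerate, and let the VC-MFCQ hold at $\bar z$. Suppose that $(\rho_k,\lambda^k,\mu^k,\gamma^k)$ is a Fritz John multiplier at $z_k$ for (9) with $\varepsilon=\varepsilon_k$, and that these vectors converge to $(\rho,\lambda,\mu,\gamma)\ne0$. Then $\rho>0$ and $\bar z$ is strongly stationary.*

*Proof.* Functions and gradients written without an argument are evaluated at $\bar z$. By (10), we may pass to a subsequence along which, for every $i$,

$$
\phi_{\varepsilon_k}'\bigl(G_i(z_k)H_i(z_k)\bigr)\to s_i\in[0,1],\qquad
\phi_{\varepsilon_k}'\bigl(-H_i(z_k)\bigr)\to t_i\in[0,1]. \tag{11}
$$

The chain rule then gives

$$
\nabla r_{\varepsilon_k,i}(z_k)\to w_i:=s_iH_i\nabla G_i-(t_i-s_iG_i)\nabla H_i. \tag{12}
$$

Put

$$
u_i=\gamma_is_iH_i,\qquad v_i=\gamma_i(t_i-s_iG_i), \tag{13}
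$$

so that $\gamma_iw_i=u_i\nabla G_i-v_i\nabla H_i$. Letting $k\to\infty$ in the Fritz John conditions of (9), we obtain (6), the first line of (7), and $\rho\ge0$, $\gamma\ge0$. In particular, $u\ge0$. The rest of (7) is seen as follows.

- If $i\in I_0$, then $u_i=0$. If also $G_i\le0$, then $v_i\ge0$.
- If $i\in I_{+0}$, then $G_i=0$, and $t_i=0$ by (10) because $H_i>0$. Thus $v_i=0$.
- If $i\in I_{+-}$, both arguments of $\phi_{\varepsilon_k}$ in (8) are negative at $z_k$ for large $k$. By (10), $r_{\varepsilon_k,i}(z_k)<2\phi_{\varepsilon_k}(0)=\varepsilon_k$. Thus $\gamma_i=0$, and so $u_i=v_i=0$.

Suppose that $\rho=0$. The inner product of (6) with the vector $d$ of Definition 3 is

$$
\sum_{i\in I_g}\lambda_i\nabla g_i^Td+\sum_{i\in I_{+0}}u_i\nabla G_i^Td+\sum_{i\in I_{0-}}v_i\bigl(-\nabla H_i^Td\bigr)=0. \tag{14}
$$

By (5) and (7), each term is a nonnegative multiplier times a negative number, so all these multipliers vanish. Equation (6) now involves only the independent vectors (4). Hence $(\lambda,\mu,u,v)=0$, and therefore $\gamma_iw_i=0$ for every $i$.

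For $i\notin I_{+-}$, asymptotic nondegeneracy gives $w_i\ne0$, so $\gamma_i=0$. We have already seen that $\gamma_i=0$ on $I_{+-}$. This contradicts $(\rho,\lambda,\mu,\gamma)\ne0$.

Thus $\rho>0$, and dividing $(\rho,\lambda,\mu,u,v)$ by $\rho$ shows that $\bar z$ is strongly stationary. $\square$

A first consequence is the constraint qualification for (9) stated in [4, Theorem 12].

**Theorem 7.** *Let $z_k\to\bar z$ be asymptotically nondegenerate, and let the VC-MFCQ hold at $\bar z$. Then, for all large $k$, problem (9) with $\varepsilon=\varepsilon_k$ satisfies the MFCQ at $z_k$.*

*Proof.* Otherwise, infinitely many $z_k$ have a Fritz John multiplier of norm one with $\rho_k=0$. A subsequence of these multipliers converges to a unit vector with $\rho=0$, contrary to Lemma 6. $\square$

We now obtain the main result, [4, Theorem 15], together with the multiplier bound of [4, Lemma 14]. The proof does not use Theorem 7.

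**Theorem 8.** *Let $\varepsilon_k>0$ tend to zero, and let $z_k$ be a stationary point of (9) with $\varepsilon=\varepsilon_k$ and Lagrange multiplier $(\lambda^k,\mu^k,\gamma^k)$. Let $\bar z$ be an accumulation point of $\{z_k\}$ at which the VC-MFCQ holds, and suppose that some subsequence $\{z_k\}_{k\in K}$ converging to $\bar z$ is asymptotically nondegenerate. Then $\bar z$ is a strongly stationary point of (1), and $\{(\lambda^k,\mu^k,\gamma^k)\}_{k\in K}$ is bounded.*

*Proof.* Put $\rho_k=1/\|(1,\lambda^k,\mu^k,\gamma^k)\|$. Then $\rho_k(1,\lambda^k,\mu^k,\gamma^k)$ is a Fritz John multiplier of norm one at $z_k$. Choose a subsequence of $K$ along which these vectors converge and $\rho_k$ tends to $\rho:=\liminf_{k\in K}\rho_k$. By Lemma 6, $\bar z$ is strongly stationary and $\rho>0$. The latter means that the Lagrange multipliers are bounded on $K$. $\square$

**Remark 9.** The VC-MFCQ was used only to conclude that (6) with $\rho=0$ and (7) force $(\lambda,\mu,u,v)=0$. By Motzkin's theorem, this implication is equivalent to the standard MFCQ at $\bar z$ for the system

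$$
\begin{gathered}
g(z)\le0,\qquad h(z)=0,\qquad G_i(z)\le0\quad(i\in I_{+0}),\\
H_i(z)=0\quad(i\in I_{0+}),\qquad H_i(z)\ge0\quad(i\in I_{00}\cup I_{0-}).
\end{gathered}
\tag{15}
$$

Lemma 6 and Theorems 7 and 8 therefore remain true with this condition in place of the VC-MFCQ, asymptotic nondegeneracy still being assumed.

The condition is strictly weaker than the VC-MFCQ. Take $z=(x,y)$, $f=H_1=H_2=x$, $G_1=y$ and $G_2=-y$, with no constraints $g$ or $h$. At $\bar z=0$ the VC-MFCQ fails, because $I_{00}=\{1,2\}$ and $\nabla H_1=\nabla H_2$. However, (15) satisfies the MFCQ there with $d=(1,0)^T$. The other hypotheses of Theorem 8 hold as well. Indeed, $r_{\varepsilon,i}(0)=\varepsilon$ and $\nabla r_{\varepsilon,i}(0)=(-\tfrac12,0)^T$, so the points $z_k=0$ are stationary with $\gamma^k=(1,1)$ and form an asymptotically nondegenerate sequence.

## 4. Concluding Remarks

Under the VC-MFCQ and asymptotic nondegeneracy, one limit of Fritz John multipliers yields the three conclusions of [4]: the MFCQ for the regularized problems, bounded multipliers, and strong stationarity of the limit point. The sign conditions (7) come from the form of the smoothing alone. The two hypotheses serve only to keep the multiplier of the objective positive. The final section of [4] asks whether the VC-MFCQ can be relaxed, and Remark 9 shows that it can, with no additional argument, when asymptotic nondegeneracy is retained.
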